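\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Pacle}{\textsc{Pacle}}
\newcommand{\pialg}{\pi_{\mathrm{alg}}}
\newcommand{\Piall}{\Pi_{\mathrm{all}}}

\begin{document}

\begin{center}
{\LARGE\bf An Elementary Proof of the Guarantee for the\\[4pt]
Pessimistic Actor-Critic in Offline Reinforcement Learning}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
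\end{center}

\begin{abstract}
Zanette, Wainwright and Brunskill showed that a pessimistic actor-critic method with linear features competes with every policy that an offline dataset covers, even when the data are collected adaptively and the model is mis-specified. We give a short proof of their theorem from first principles. Its one probabilistic step applies Markov's inequality to a scalar exponential, averaged jointly over a test direction, the critic's weights and the actor's parameters. No self-normalized vector inequality, covering number or auxiliary MDP is needed. The algorithm, the assumptions and the order of the pessimism parameters are unchanged, and the optimization error improves by a constant factor. We also correct one constant in the printed statement. The additive mis-specification term needs a factor of two, which already appears in the original proof and which we show to be optimal.
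\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be chosen from a fixed collection of transitions. Policies that the data cover poorly can look good by chance, and a standard remedy is to rank policies by pessimistic estimates of their values~\cite{JYW21,XCJ21,JX25}. Zanette, Wainwright and Brunskill~\cite{ZWB21} built this idea into an actor-critic method called \Pacle{}. Their main theorem bounds its suboptimality against all comparator policies at once, in terms of how well the data cover each comparator's expected features. It requires only that the linear class be approximately closed under the Bellman operators of soft-max policies. This paper gives a simpler proof of that theorem.

\subsection{Overview and our contributions}

The analysis of \Pacle{} has a deterministic part, which converts regression errors into a bound on policy values, and a statistical part, which controls those errors. The second part is the harder one. The critic's regression targets depend on the data through both its own weights and the actor's policy, so the errors must be bounded uniformly over the two.

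\paragraph{Existing arguments:}
The deterministic part of~\cite{ZWB21} can be shortened with known tools from policy optimization~\cite{CYJW20,ESRM20,AKLM21}, and we adopt these. For the statistical part, the established route has several layers. One proves a self-normalized inequality for vector martingales, bounds the determinant that it produces, builds nets of value functions and policies, and controls the discretization errors.

\paragraph{Contributions:}
We replace these layers by a single argument. Testing the regression error in one direction gives a scalar martingale. We average its compensated exponential over a product of three balls, one each for the direction, the weights and the policy. The average has expectation at most one, whereas a large error at any single point would make it large. The regularity needed for this step comes from the fact that a bounded random vector has bounded covariance. The same fact gives the actor's regret bound. The resulting proof is contained in Section~\ref{SecProof}, and it quotes no result from the RL or concentration literature.

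Sections~\ref{SecBackground} and~\ref{SecAlg} recall the model and the algorithm. Section~\ref{SecMain} states the guarantee, relates it to the printed version, and credits the sources of our ideas. After the proof, Section~\ref{SecDiscussion} offers some closing remarks. Two examples that are not used in the proof appear in Appendix~\ref{AppSharp}.

\subsection{Notation}

We write $[H]=\{1,\dots,H\}$, and $\B_k(r)$ for the closed Euclidean ball of radius $r$ about the origin of $\R^k$. For a positive definite matrix $\Sigma$, we set $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$.

\section{Background and problem formulation}
\label{SecBackground}

The setting is that of~\cite{ZWB21}, written in terms of parameters.

\subsection{Markov decision processes}

Consider a Markov decision process (MDP) with horizon $H$, a measurable state space $\mathcal S$, a finite action space $\A$ with $|\A|\ge2$, and initial state $s_0$. At stage $h\in[H]$, it has mean rewards $r_h(s,a)$ and transition kernel $P_h(\cdot\mid s,a)$. Let $\Piall$ be the set of all randomized policies. The value of $\pi\in\Piall$ is
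\[
V^\pi=\E_\pi\sum_{h=1}^H r_h(S_h,A_h).
\]
Here and below, $\E_\pi$ averages over a fresh trajectory of $\pi$ started at $S_1=s_0$, with the dataset held fixed.

\subsection{Assumptions on data generation}

The dataset consists of $n$ tuples $(h_i,s_i,a_i,y_i,s_i')$, each recording a stage, a state, an action, a reward and a next state.

\begin{assumption}[Data generation]
\label{AssData}
There is a filtration $(\F_i)_{i=1}^{n+1}$ such that $(h_i,s_i,a_i)$ is $\F_i$-measurable and $(y_i,s_i')$ is $\F_{i+1}$-measurable. Given $\F_i$, the state $s_i'$ has law $P_{h_i}(\cdot\mid s_i,a_i)$, and the reward noise is $1$-sub-Gaussian:
\[
\E\big[e^{x(y_i-r_{h_i}(s_i,a_i))}\mid\F_i\big]\le e^{x^2/2}\qquad\text{for all }x\in\R.
\]
\end{assumption}

Thus each query may be chosen adversarially after seeing all earlier samples, and rewards may be unbounded. We write $\I_h=\{i: h_i=h\}$ and $n_h=|\I_h|$.

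\subsection{Policy and function classes}

Stage $h$ has a feature map $\phi_h:\mathcal S\times\A\to\B_{d_h}(1)$, where $1\le d_h\le d$. Given critic radii $\rho_h\in(0,1]$ and an actor radius $R>0$, let
\[
\Z_h=\B_{d_h}(\rho_h)\times\B_{d_h}(R).
\]
A pair $z=(w,\theta)\in\Z_h$ specifies a soft-max policy and a state value function,
\[
\pi_{h,\theta}(a\mid s)=\frac{e^{\ip{\phi_h(s,a)}{\theta}}}{\sum_{b\in\A}e^{\ip{\phi_h(s,b)}{\theta}}},
\qquad
v_h(s;z)=\sum_{a\in\A}\pi_{h,\theta}(a\mid s)\ip{\phi_h(s,a)}{w}.
\]
We append a dummy stage with $d_{H+1}=\rho_{H+1}=1$ and $\phi_{H+1}\equiv0$, so that $v_{H+1}\equiv0$. The Bellman backup of $z\in\Z_{h+1}$ is
\[
(\T_hz)(s,a)=r_h(s,a)+\E_{S'\sim P_h(\cdot\mid s,a)}\,v_{h+1}(S';z).
\]

\begin{assumption}[Bellman restricted closedness]
\label{AssClosed}
There are numbers $\nu_h\ge0$ such that, for every $h\in[H]$ and $z\in\Z_{h+1}$, some vector $p_h(z)\in\B_{d_h}(\rho_h)$ satisfies
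\[
\big|(\T_hz)(s,a)-\ip{\phi_h(s,a)}{p_h(z)}\big|\le\nu_h\qquad\text{for all }(s,a).
\]
\end{assumption}

In~\cite{ZWB21} this condition is written with an infimum over $\B_{d_h}(\rho_h)$, which is attained by compactness. We fix any choice of the vectors $p_h(z)$; no regularity in $z$ is required.

\section{The Pessimistic Actor-Critic}
\label{SecAlg}

We now recall the two components of \Pacle{}.

\subsection{The Critic: Pessimistic Least Squares}

Write $\varphi_i=\phi_{h_i}(s_i,a_i)$. The cumulative covariance at stage $h$, and the ridge estimate for a target $z\in\Z_{h+1}$, are
\[
\Sigma_h=I+\sum_{i\in\I_h}\varphi_i\varphi_i^\top,
\qquad
\widehat w_h(z)=\Sigma_h^{-1}\sum_{i\in\I_h}\varphi_i\big[y_i+v_{h+1}(s_i';z)\big].
\]
The critic receives parameters $\theta=(\theta_1,\dots,\theta_H)$, which define a policy $\pi_\theta=(\pi_{h,\theta_h})_{h\in[H]}$. With the shorthand $z_h=(w_h,\theta_h)$ and $z_{H+1}=0$, it returns any solution $w=(w_1,\dots,w_H)$ of
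\begin{equation}
\label{EqnCritic}
\min_w\; v_1(s_0;z_1)
\quad\text{subject to}\quad
\|w_h-\widehat w_h(z_{h+1})\|_{\Sigma_h}\le\alpha_h,\quad \|w_h\|_2\le\rho_h\quad(h\in[H]).
\end{equation}
The numbers $\alpha_h$ are the pessimism parameters. This is the second-order cone program of~\cite{ZWB21}, with the perturbations $\xi_h=w_h-\widehat w_h(z_{h+1})$ eliminated.

\subsection{The Actor: Mirror Descent}

The actor starts from $\theta^1=0$. In round $t\in[T]$, it sends $\theta^t$ to the critic, receives $w^t$, and sets
\[
\theta^{t+1}=\theta^t+\eta w^t.
\]
The output $\pialg$ draws $t$ uniformly from $[T]$ and follows $\pi_{\theta^t}$ for the whole episode. Hence $V^{\pialg}=\frac1T\sum_{t=1}^T V^{\pi_{\theta^t}}$.

\section{Main results}
\label{SecMain}

The coverage of a policy $\pi$ is measured by the uncertainty function
\[
\U(\pi;\alpha)=2\sum_{h=1}^H\alpha_h\|\bar\phi_h^\pi\|_{\Sigma_h^{-1}},
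\qquad\text{where}\quad\bar\phi_h^\pi=\E_\pi\,\phi_h(S_h,A_h).
\]

\subsection{A guarantee for PACLE}

Fix $T\ge1$ and $\delta\in(0,1)$. As in~\cite{ZWB21}, take the stepsize $\eta=\sqrt{\log|\A|/T}$ and the actor radius $R=\eta T$. Set
\begin{equation}
\label{EqnAlpha}
\tau=\frac1{4(1+R)\sqrt{n+1}},\qquad
\beta=\sqrt{3d\log\frac1\tau+\log\frac H\delta},\qquad
\alpha_h=11\beta+3+\nu_h\sqrt{n_h}.
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 1]{ZWB21}}]
\label{ThmMain}
Under Assumptions~\ref{AssData} and~\ref{AssClosed}, with probability at least $1-\delta$, all $T$ programs posed to the critic have a solution, and
\begin{equation}
\label{EqnMain}
V^\pi-V^{\pialg}\le\U(\pi;\alpha)+2\sum_{h=1}^H\nu_h+\frac32H\sqrt{\frac{\log|\A|}T}
\qquad\text{simultaneously for all }\pi\in\Piall.
\end{equation}
\end{theorem}

The comparator may depend on the data and need not be a soft-max policy. The parameters~\eqref{EqnAlpha} have the form $\widetilde O(\sqrt{d\log(1/\delta)})+\nu_h\sqrt{n_h}$ asserted in~\cite{ZWB21}. They are of the same order as the explicit choice derived there, whose logarithms also involve the actor radius and the number of regression samples. (At stage $h$, any deterministic upper bound on $n_h$ can be used in place of $n$.) The optimization error has constant $3/2$ instead of $4$, and the condition $T\ge\log|\A|$ is not needed.

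\subsection{Sharpness of the statement}

The bound printed in~\cite{ZWB21} has $\sum_h\nu_h$ where~\eqref{EqnMain} has $2\sum_h\nu_h$. The proof given there also arrives at $2\sum_h\nu_h$, in the first display of its Section~5.3, and then identifies this quantity with the mis-specification term of the statement. Part~(a) below shows that the factor cannot be dropped. Part~(b) shows that the factors hidden by $\widetilde O$ must be allowed to depend on $n$.

\begin{proposition}
\label{PropSharp}
Each of the following holds on an instance with $H=d=1$ that satisfies Assumption~\ref{AssClosed}.
\begin{enumerate}
\item[(a)] Given $c<2$, there are an instance and a policy $\pi$ such that, for all large $T$, every dataset and every $\alpha_1$, each mixture $\widehat\pi$ of soft-max policies has
\[
V^\pi-V^{\widehat\pi}>\U(\pi;\alpha)+c\,\nu_1+4\sqrt{\log|\A|/T}.
\]
\item[(b)] Given a constant $\alpha_1$, there are an instance with $\nu_1=0$ and a sampling rule obeying Assumption~\ref{AssData} for which the program~\eqref{EqnCritic} is infeasible with probability tending to one as $n\to\infty$.
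\end{enumerate}
\end{proposition}

\noindent The examples are given in Appendix~\ref{AppSharp}. The minimax lower bound of~\cite{ZWB21} is a separate result, which we do not revisit.

\subsection{Comparison to related work}

The original proof links actor and critic through a sequence of induced MDPs with perturbed rewards. It is known that a direct telescoping identity does the same job. Our Lemma~\ref{LemValue} is a form of the value difference lemma of Cai et al.~\cite[Lemma 4.2]{CYJW20} and Efroni et al.~\cite[Lemma 1]{ESRM20}. Related decompositions underlie offline actor-critic methods with general function classes~\cite{XCJ21,CXJA22,NA23}; Li et al.~\cite{LZJ26} give a compact version with the critic treated as an oracle. Our actor bound is the potential argument for exponential weights~\cite{FS97}, with smoothness used as in Agarwal et al.~\cite{AKLM21}. The good event, and the feasible point that certifies pessimism, are those of~\cite{ZWB21}. We claim no novelty for these steps.

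With those shortcuts, one must still show that the good event is likely. For this, \cite{ZWB21} imports the self-normalized and determinant--trace inequalities of~\cite{APS11}, covering bounds for balls, and a projection bound from~\cite{ZLKB20}. It then proves a perturbation lemma for soft-max policies and discretizes two classes. This scheme, in the form of~\cite[Lemma D.4]{JYWJ20}, is still used in recent analyses of linear actor-critic methods~\cite{LAT26}. Another standard scheme combines a scalar supermartingale with nets of a bounded function class, under bounded noise (see, e.g.,~\cite{THL26}). Applying it here takes further work, because neither the rewards nor the ridge estimate is bounded. Lemma~\ref{LemGood} does without both schemes.

That lemma combines three known devices. Averaging an exponential supermartingale is the method of mixtures~\cite{RS70}, which also underlies~\cite{APS11}. Bounding an average from below on a shrunken copy of a convex set is the argument of Blum and Kalai~\cite{BK99}. Absorbing half of a maximum into itself is familiar from bounds on operator norms~\cite{Ver18}. The closest work in technique is that of Lee et al.~\cite{LYJ24}, who use the first two devices to build confidence sets for one generalized linear model. Their bound involves a Lipschitz constant of the loss, which needs its own concentration argument when the noise is unbounded.

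Our contribution is to average over the regression target together with the direction, so that one integral gives both self-normalization and uniformity. The third device then avoids any random Lipschitz constant. We have not found this argument in the literature.

\section{Proofs}
\label{SecProof}

We analyze the critic in Section~\ref{SecCritic} and the actor in Section~\ref{SecActor}, and deduce Theorem~\ref{ThmMain} in Section~\ref{SecCombine}. Both analyses use the following standard fact.

\begin{lemma}
\label{LemSmooth}
Let $X$ be a random vector with $\|X\|_2\le1$, and let $\Lambda(\theta)=\log\E e^{\ip X\theta}$. Then $\nabla\Lambda$ has norm at most one and is $1$-Lipschitz, and
\begin{equation}
\label{EqnTaylor}
\Lambda(\theta+x)\le\Lambda(\theta)+\ip{\nabla\Lambda(\theta)}x+\tfrac12\|x\|_2^2\qquad\text{for all }\theta,x.
\end{equation}
\end{lemma}

\begin{proof}
The gradient and Hessian of $\Lambda$ at $\theta$ are the mean and covariance of $X$ after its law is reweighted by $e^{\ip X\theta-\Lambda(\theta)}$. Hence $\|\nabla\Lambda\|_2\le1$ and $0\preceq\nabla^2\Lambda\preceq I$. Taylor's theorem gives~\eqref{EqnTaylor}.
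\end{proof}

Write $\Lambda_{h,s}$ for the function obtained from $X=\phi_h(s,A)$ with $A$ uniform on $\A$. The reweighted law of $A$ is then $\pi_{h,\theta}(\cdot\mid s)$. Therefore, for $z=(w,\theta)$ and $z'=(w',\theta')$ in $\Z_h$,
\begin{equation}
\label{EqnLip}
v_h(s;z)=\ip{\nabla\Lambda_{h,s}(\theta)}w\in[-1,1],
\qquad
|v_h(s;z)-v_h(s;z')|\le\|w-w'\|_2+\|\theta-\theta'\|_2.
\end{equation}

\subsection{Critic's Analysis}
\label{SecCritic}

\subsubsection{A value decomposition}

For $z=(w,\theta)\in\Z_h$, define the advantage $g_h(s,a;z)=\ip{\phi_h(s,a)}w-v_h(s;z)$.

\begin{lemma}
\label{LemValue}
For any $\pi\in\Piall$ and any sequence $z_h=(w_h,\theta_h)\in\Z_h$, there is a number $\Delta$ with $|\Delta|\le\sum_h\nu_h$ such that
\[
V^\pi-v_1(s_0;z_1)=\sum_{h=1}^H\ip{\bar\phi_h^\pi}{p_h(z_{h+1})-w_h}+\sum_{h=1}^H\E_\pi\,g_h(S_h,A_h;z_h)+\Delta.
\]
\end{lemma}

\begin{proof}
Telescoping, and then averaging over $S_{h+1}$, gives
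\begin{align*}
V^\pi-v_1(s_0;z_1)
&=\sum_{h=1}^H\E_\pi\big[r_h(S_h,A_h)+v_{h+1}(S_{h+1};z_{h+1})-v_h(S_h;z_h)\big]\\
&=\sum_{h=1}^H\E_\pi\big[(\T_hz_{h+1})(S_h,A_h)-\ip{\phi_h(S_h,A_h)}{w_h}+g_h(S_h,A_h;z_h)\big].
\end{align*}
By Assumption~\ref{AssClosed}, replacing $\T_hz_{h+1}$ with $\ip{\phi_h}{p_h(z_{h+1})}$ changes the $h$th term by at most $\nu_h$.
\end{proof}

\subsubsection{Critic's guarantee on a good event}

Let $\G$ be the event that
\[
\|\widehat w_h(z)-p_h(z)\|_{\Sigma_h}\le\alpha_h\qquad\text{for all }h\in[H]\text{ and }z\in\Z_{h+1}.
\]

\begin{proposition}
\label{PropCritic}
Suppose that $\G$ holds and that $\|\theta_h\|_2\le R$ for all $h$. Then the program~\eqref{EqnCritic} has a solution. For any solution $w$ and any $\pi\in\Piall$, writing $z_h=(w_h,\theta_h)$, we have
\begin{equation}
\label{EqnOneRound}
V^\pi-V^{\pi_\theta}\le\U(\pi;\alpha)+2\sum_{h=1}^H\nu_h+\sum_{h=1}^H\E_\pi\,g_h(S_h,A_h;z_h).
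\end{equation}
\end{proposition}

\begin{proof}
Starting from $\widetilde z_{H+1}=0$, define $\widetilde w_h=p_h(\widetilde z_{h+1})$ and $\widetilde z_h=(\widetilde w_h,\theta_h)$ for $h=H,\dots,1$. On $\G$, the sequence $\widetilde w$ is feasible, so a minimizer $w$ exists by compactness. When Lemma~\ref{LemValue} is applied to $\pi_\theta$ and $\widetilde z$, the first sum vanishes by construction, and the second by the definition of $v_h$. Hence
\[
v_1(s_0;z_1)\le v_1(s_0;\widetilde z_1)\le V^{\pi_\theta}+\sum_{h=1}^H\nu_h.
\]
Next, the event $\G$ and the feasibility of $w$ give $\|p_h(z_{h+1})-w_h\|_{\Sigma_h}\le2\alpha_h$. Applying Lemma~\ref{LemValue} to $\pi$ and $z$, and using Cauchy--Schwarz on the first sum, we obtain
\[
V^\pi-v_1(s_0;z_1)\le\U(\pi;\alpha)+\sum_{h=1}^H\E_\pi\,g_h(S_h,A_h;z_h)+\sum_{h=1}^H\nu_h.
\]
Adding the two displays proves~\eqref{EqnOneRound}.
\end{proof}

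\subsubsection{Choice of pessimism parameters}

\begin{lemma}
\label{LemGood}
With the choice~\eqref{EqnAlpha}, the event $\G$ holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $h\in[H]$. Write $\Sigma=\Sigma_h$, and let all sums run over $i\in\I_h$. Since $\|u\|_\Sigma^2=\|u\|_2^2+\sum_i\ip{\varphi_i}u^2$, we have
\begin{equation}
\label{EqnNorms}
\|u\|_2\le\|u\|_\Sigma\le\sqrt{n+1}\,\|u\|_2
\qquad\text{and}\qquad
\sum_i|\ip{\varphi_i}u|\le\sqrt{n_h}\,\|u\|_\Sigma.
\end{equation}
For $z\in\Z_{h+1}$ and $u\in\R^{d_h}$, define
\[
\varepsilon_i(z)=y_i+v_{h+1}(s_i';z)-(\T_hz)(s_i,a_i),
\qquad
N(u,z)=\sum_i\ip{\varphi_i}u\,\varepsilon_i(z).
\]
By~\eqref{EqnLip}, the function $N$ is continuous. Let $M$ be its maximum over $\|u\|_\Sigma\le1$ and $z\in\Z_{h+1}$. Linearity in $u$ gives
\begin{equation}
\label{EqnHom}
|N(u,z)|\le M\|u\|_\Sigma\qquad\text{for all }u\in\R^{d_h}\text{ and }z\in\Z_{h+1}.
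\end{equation}

\medskip\noindent\emph{Step 1: It suffices to bound $M$.}
Take $p=p_h(z)$ and $u=\widehat w_h(z)-p$. The definition of the ridge estimate gives
\[
\Sigma u=\sum_i\varphi_i\,\varepsilon_i(z)+\sum_i\varphi_i\big[(\T_hz)(s_i,a_i)-\ip{\varphi_i}p\big]-p.
\]
Each bracket is at most $\nu_h$ in absolute value, and $\|p\|_2\le1$. Taking the inner product with $u$, and using~\eqref{EqnNorms} and~\eqref{EqnHom}, yields
\[
\|u\|_\Sigma^2\le\big(M+\nu_h\sqrt{n_h}+1\big)\|u\|_\Sigma.
\]
By a union bound over the $H$ stages, it is enough to show that $M\le11\beta+2$ with probability at least $1-\delta/H$.

\medskip\noindent\emph{Step 2: An exponential is small on average.}
Fix a deterministic pair $(u,z)$. When $h_i=h$, the variable $\varepsilon_i(z)$ is the sum of the reward noise and the centered value of $v_{h+1}(s_i';z)\in[-1,1]$. Both are $1$-sub-Gaussian given $\F_i$: the first by Assumption~\ref{AssData}, and the second by~\eqref{EqnTaylor} for a scalar $X$ and $\theta=0$. The inequality $e^{a+b}\le\frac12(e^{2a}+e^{2b})$ then gives
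\[
\E\big[e^{x\varepsilon_i(z)-2x^2}\mid\F_i\big]\le1\qquad\text{for all }x\in\R.
\]
Choose $x=\beta\ip{\varphi_i}u$. This number and the event $\{h_i=h\}$ are $\F_i$-measurable, so conditioning successively on $\F_n,\dots,\F_1$ shows that
\[
\E\,e^{F(u,z)}\le1,\qquad\text{where}\quad F(u,z)=\beta N(u,z)-2\beta^2\|u\|_\Sigma^2.
\]
Let $\mu$ be the uniform distribution on the convex body $K=\B_{d_h}(1)\times\Z_{h+1}$, whose dimension is at most $3d$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\delta/H$,
\begin{equation}
\label{EqnAverage}
\int_Ke^F\,d\mu\le H/\delta.
\end{equation}

\medskip\noindent\emph{Step 3: A small average forces a small maximum.}
Fix a dataset satisfying~\eqref{EqnAverage}, and let $(u^*,z^*)$ attain $M$. This point lies in $K$ by~\eqref{EqnNorms}. By convexity, the set
\[
K^*=(1-\tau)(u^*,z^*)+\tau K
\]
is contained in $K$, and $\mu(K^*)\ge\tau^{3d}$. The three components of any $(u,z)\in K^*$ are within Euclidean distances $2\tau$, $2\tau$ and $2R\tau$ of those of $(u^*,z^*)$. Hence~\eqref{EqnNorms}, \eqref{EqnLip} and the choice of $\tau$ give
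\[
\|u-u^*\|_\Sigma\le\tfrac12,
\qquad
|\varepsilon_i(z)-\varepsilon_i(z^*)|\le4(1+R)\tau=\frac1{\sqrt{n+1}};
\]
note that the reward cancels in the last difference. Using~\eqref{EqnNorms} for the first term below and~\eqref{EqnHom} for the second, we find that
\[
N(u,z)=N(u^*,z)+N(u-u^*,z)\ge(M-1)-\tfrac12M.
\]
Since $\|u\|_\Sigma\le\frac32$, it follows that $F\ge\beta(\frac12M-1)-\frac92\beta^2$ throughout $K^*$. Restricting the integral~\eqref{EqnAverage} to $K^*$ and taking logarithms gives
\[
\beta\big(\tfrac12M-1\big)-\tfrac92\beta^2\le3d\log\frac1\tau+\log\frac H\delta=\beta^2,
\]
that is, $M\le11\beta+2$.
\end{proof}

\subsection{Actor's Analysis}
\label{SecActor}

The actor's guarantee is deterministic and holds at each state-action pair separately.

\begin{proposition}
\label{PropActor}
Suppose that $\theta^1=0$ and $\theta^{t+1}=\theta^t+\eta w^t$, where $\|w_h^t\|_2\le\rho_h$ for all $h$ and $t$. Write $z_h^t=(w_h^t,\theta_h^t)$. Then, for every $(h,s,a)$,
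\[
\frac1T\sum_{t=1}^Tg_h(s,a;z_h^t)\le\frac{\log|\A|}{\eta T}+\frac\eta2=\frac32\sqrt{\frac{\log|\A|}T}.
\]
\end{proposition}

\begin{proof}
We have
\[
\eta\sum_{t=1}^T\ip{\phi_h(s,a)}{w_h^t}-\log|\A|
\;\le\;\Lambda_{h,s}(\theta_h^{T+1})
\;\le\;\eta\sum_{t=1}^Tv_h(s;z_h^t)+\frac{T\eta^2}2.
\]
The first inequality keeps only the action $a$ in the average that defines $\Lambda_{h,s}$. The second sums~\eqref{EqnTaylor} along the iterates, using $\Lambda_{h,s}(0)=0$ and the formula for $v_h$ in~\eqref{EqnLip}. Rearranging and dividing by $\eta T$ gives the claim.
\end{proof}

\subsection{Combining the pieces}
\label{SecCombine}

By Lemma~\ref{LemGood}, it suffices to work on $\G$. Induction on $t$, using Proposition~\ref{PropCritic}, shows that $\|\theta_h^t\|_2\le\eta(t-1)\le R$ and that the critic's program has a solution in every round $t\in[T]$. For any $\pi\in\Piall$, average the bound~\eqref{EqnOneRound} over the rounds:
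\[
V^\pi-V^{\pialg}\le\U(\pi;\alpha)+2\sum_{h=1}^H\nu_h+\sum_{h=1}^H\E_\pi\Big[\frac1T\sum_{t=1}^Tg_h(S_h,A_h;z_h^t)\Big].
\]
Proposition~\ref{PropActor} bounds the last term by $\frac32H\sqrt{\log|\A|/T}$. Since $\G$ does not depend on $\pi$, this proves Theorem~\ref{ThmMain}.\qed

\section{Discussion}
\label{SecDiscussion}

We have derived the guarantee for \Pacle{} from a covariance bound, a telescoping sum and one averaged exponential. The saving comes from treating the direction of the regression error as one more parameter, alongside those of the critic and the actor. Once uniformity over the latter two is required, a separate vector inequality does not improve the order of the bound.

The argument gives a radius in terms of $d\log n$, and does not recover the data-dependent log-determinant of~\cite{APS11}. The theorem of~\cite{ZWB21} does not use that refinement either. On the other hand, Steps~2 and~3 of Lemma~\ref{LemGood} need only that the value functions in the targets be bounded and Lipschitz over a convex body of parameters. It would be interesting to see whether they also shorten the analysis of other actors, such as the perturbed linear policies of Golowich and Moitra~\cite{GM24}.

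\appendix

\section{Proof of Proposition~\ref{PropSharp}}
\label{AppSharp}

Both examples have $H=d=\rho_1=1$ and a single state, which we omit from the notation. In particular, $\T_1z=r_1$ for every $z$.

\subsection{Proof of part (a)}

Fix $\nu_1=1/2$ and an integer $k\ge2$ with $2(1-1/k)>c$. The actions are the pairs $(\sigma,j)\in\{-1,1\}\times[k]$, with features $\phi_1(\sigma,j)=\sigma$. The mean reward is $\nu_1$ if $j=1$, and $-\nu_1$ otherwise. Assumption~\ref{AssClosed} holds with $p_1\equiv0$.

Let $\pi$ choose $j=1$ and a uniformly random sign $\sigma$. Then $V^\pi=\nu_1$ and $\bar\phi_1^\pi=0$, so $\U(\pi;\alpha)=0$ for every dataset and every $\alpha_1$. The features do not depend on $j$, so every soft-max policy chooses $j$ uniformly and has value $-\nu_1(1-2/k)$. For any mixture $\widehat\pi$ of such policies,
\[
V^\pi-V^{\widehat\pi}=2(1-1/k)\,\nu_1.
\]
This exceeds $c\,\nu_1+4\sqrt{\log(2k)/T}$ for all large $T$.\qed

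\subsection{Proof of part (b)}

Let $\A=\{0,1\}$ and $\phi_1(a)=r_1(a)=a$, with independent standard Gaussian reward noise. Assumption~\ref{AssClosed} holds with $p_1\equiv1$ and $\nu_1=0$. Let $G_m$ be the sum of the first $m$ noise variables. Sample action $1$ until the first $m$ with $G_m>1+\alpha_1\sqrt{m+1}$, and action $0$ afterwards.

If this $m$ is at most $n$, then $\Sigma_1=m+1$ and $\widehat w_1=(m+G_m)/(m+1)$. Every $w_1\in[-1,1]$ then satisfies
\[
\|w_1-\widehat w_1\|_{\Sigma_1}\ge\frac{G_m-1}{\sqrt{m+1}}>\alpha_1,
\]
so the program~\eqref{EqnCritic} is infeasible. By the law of the iterated logarithm, $\limsup_mG_m/\sqrt m=\infty$ almost surely. The switch therefore occurs by time $n$ with probability tending to one.\qed

\end{document}
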